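# A sharp threshold between synchronization and chaos in a stochastic SAIRS epidemic model with slow turnover and small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic SAIRS model with two saturated incidences of Zhang et al. (2024) when $R_0>1$ and the rates of birth, natural death and loss of immunity are of order $\varepsilon\to0$. The noise intensities are $O(\varepsilon^{5/4})$ in $S,R$ and $O(\varepsilon^{3/4})$ in $A,I$, and are bounded below by a power of $\varepsilon$. Without noise, all positive solutions converge to the endemic equilibrium. With noise, the outcome depends on an explicit number $Q$ and a universal constant $Q_c\in[2,35]$. If $Q$ stays a fixed distance below $Q_c$, any two solutions driven by the same noise converge to each other exponentially fast. If it stays a fixed distance above, the top Lyapunov exponent is positive, we determine its leading term, and two distinct solutions almost surely do not converge. For equal intensities, the critical intensity is asymptotic to $(C_1+C_2b)\varepsilon^{5/4}$, where $b$ is the saturation coefficient.

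## 1 Introduction

Stochastic epidemic models are usually studied through extinction, persistence and stationary distributions, and sharp criteria are known for many of them (see, for example, Hening et al. 2024). These notions concern one solution at a time. Forecasting raises a further question. If the environment is known, is an error in the initial state forgotten or amplified?

Starting from the SAIRS model of Ottaviano et al. (2022), Zhang et al. (2024) proposed the system

$$
\begin{aligned}
dS&=[\Lambda-FS-\mu S+\gamma R]dt+\sigma_1S\,dB_1,\\
dA&=[FS-aA]dt+\sigma_2A\,dB_2,\\
dI&=[\alpha A-cI]dt+\sigma_3I\,dB_3,\\
dR&=[\delta_AA+\delta_II-rR]dt+\sigma_4R\,dB_4,
\end{aligned}
\qquad F=\frac{\beta_AA}{1+bA}+\frac{\beta_II}{1+bI}. \tag{1}
$$

Here $X=(S,A,I,R)$ counts susceptible, asymptomatic, infected and recovered individuals, the $B_i$ are independent Brownian motions, and
$$a=\alpha+\delta_A+\mu,\qquad c=\delta_I+d+\mu,\qquad r=\gamma+\mu .$$
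Their simulations suggest that weak noise leaves the dynamics close to the deterministic dynamics. They also examine the role of $b$ numerically. We treat both questions in the regime of acute infections, where illness is much shorter than life and immunity.

**(H1)** $\Lambda=\varepsilon\Lambda_0$, $\mu=\varepsilon\mu_0$ and $\gamma=\varepsilon\gamma_0$. The numbers $\Lambda_0,\mu_0,\gamma_0,\alpha,\beta_I,\delta_I>0$ and $\beta_A,\delta_A,d,b\ge0$ are fixed, and $R_0=\frac{\Lambda}{\mu a}(\beta_A+\alpha\beta_I/c)$ has a limit greater than one as $\varepsilon\to0$.

**(H2)** For a fixed, arbitrarily large $M$,
$$\varepsilon^M\le\sigma_1,\sigma_4\le M\varepsilon^{5/4},\qquad \varepsilon^M\le\sigma_2,\sigma_3\le M\varepsilon^{3/4}.$$

The bilinear SEIRS model is the case $\beta_A=\delta_A=b=0$.

Let $X^*=(S^*,A^*,I^*,R^*)$ be the deterministic endemic equilibrium and let $j=F(A^*,I^*)$. Let $p$ and $q=1-p$ be the fractions of $j$ due to $A^*$ and $I^*$. Define

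$$
\theta=\frac{\gamma R^*}{jS^*},\qquad T=\frac1a+\frac qc,\qquad k=\frac q{cT},\qquad \omega=\sqrt{j/T},
$$
$$
\kappa_1=\frac{b(pA^*+qI^*)}T,\quad \kappa_2=\mu+\theta r+j\Big(1-k+\frac{k^2}q\Big),\quad \kappa=\frac{\kappa_1+\kappa_2}2,\quad \kappa_3=(1-\theta)r .
$$

Here $T$ is the mean generation time. To leading order, $\omega$ and $\kappa$ are the frequency and damping rate of epidemic waves. The threshold quantity is

$$
Q=\frac{\omega\Sigma^2}{24\kappa^2},\qquad \Sigma^2=\frac{\sigma_1^2}{jT}+(1-k)^2\sigma_2^2+k^2\sigma_3^2 . \tag{2}
$$

Lemma 3 defines a strictly increasing function $\Phi$, independent of the model, and a constant $Q_c$ with $\Phi(Q_c)=1$. Under (H1) and (H2), for fixed $\eta>0$ and small $\varepsilon$, we prove the following.

(i) If $Q\le Q_c-\eta$, any two solutions in the same environment synchronize almost surely.

(ii) If $Q\ge Q_c+\eta$, the top Lyapunov exponent equals $\kappa(\Phi(Q)-1)+o(\varepsilon)>0$, and two distinct solutions almost surely do not synchronize. This happens although $X^*$ is globally stable without noise and the stationary distribution concentrates near $X^*$.

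(iii) Saturation changes neither $R_0$ nor the leading order of $X^*$, but it raises the critical noise level.

Noise-induced chaos has been studied numerically in seasonally forced epidemic models (Billings and Schwartz 2002). The mechanism here is shear, meaning that larger waves have longer periods (Lin and Young 2008). Positive exponents have been proved for several other classes of systems:

- perturbed planar Hamiltonian systems (Baxendale and Goukasian 2002; Baxendale 2026);
- a model limit cycle (Engel et al. 2019);
- nearly volume-preserving systems (Bedrossian et al. 2022);
- the Hopf normal form (Chemnitz and Engel 2023; Baxendale 2023).

The closest result is that of Baxendale (2023). Near a stable focus of the normal form, he obtains a stable and an unstable region, with a gap between them, in terms of a ratio analogous to $Q$. Chemnitz and Engel ask for extensions beyond the normal form.

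System (1) has no rotational symmetry. Besides its oscillation, it has a slow direction and a strongly contracting direction. Averaging alone therefore does not determine its exponent: arbitrarily rare excursions could turn a tangent vector into a contracting direction, as in the discontinuity example of Kifer (1982). Lemmas 4 and 6 exclude this.

Section 2 collects the tools and constructs $\Phi$. Section 3 treats the stationary distribution and the Lyapunov exponent. Section 4 proves the threshold theorem, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

Throughout, (H1) and (H2) hold, $\varepsilon$ is small, and $h=\varepsilon^{1/4}$. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $\varepsilon$ or the $\sigma_i$. The symbol $O(h^\infty)$ means $O(h^N)$ for every $N$. We write $\mathbb R^4_+=(0,\infty)^4$, $f$ for the drift of (1), and $L$ for the generator. Auxiliary symbols introduced inside a proof are local to it.

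The equilibrium equations give
$$I^*=\frac{\alpha A^*}c,\quad S^*=\frac{aA^*}{F(A^*,I^*)},\quad \theta=\frac{\gamma(\delta_A+\alpha\delta_I/c)}{ra}<\frac\gamma r,\quad \Lambda=\mu S^*+(1-\theta)aA^*.$$
The expression for $S^*$ is nondecreasing in $A^*$ and tends to $\Lambda/(\mu R_0)$ as $A^*\to0$. Hence $X^*$ exists, is unique, and satisfies $j\sim\mu(R_0-1)/(1-\theta)$. It follows that
$$j,A^*,I^*,\kappa,\kappa_3\asymp h^4,\qquad \omega\asymp h^2,\qquad \Sigma=O(h^3),\qquad Q=O(1),$$
while $S^*,R^*,T,q,k,1-k,\theta,1-\theta\asymp1$.

**Lemma 1** (Khasminskii 2012, Chapters 3–4; Ethier and Kurtz 1986, Theorem 4.9.17). *Consider a nonexplosive diffusion with smooth coefficients.*

*(a) Suppose that it lives on $\mathbb R^n$, has constant nondegenerate noise, and admits a $C^2$ function $W\ge0$ with $LW\le-\mathrm{const}<0$ outside a compact set. Then it has a unique stationary distribution $\pi$, to which its transition probabilities converge. Time averages of continuous $\pi$-integrable functions converge almost surely to their $\pi$-means, from every initial point.*

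*(b) A probability measure $\Pi$ is stationary if and only if $\int Lg\,d\Pi=0$ for all $g\in C_c^\infty$.*

By (b) and the strong law for martingales, almost surely every limit point of a tight family of occupation measures is stationary. We call this the *occupation argument*.

**Lemma 2.** *System (1) generates a $C^1$ random semiflow $\varphi_t$ on $\mathbb R_+^4$, depending continuously on the driving path. For each $t$ there is an integrable random variable $K_t$ such that*
$$\sup_{t'\le t}\ln\|\nabla\varphi_{t'}(X)^{\pm1}\|\le K_t(1+|X|)\quad\text{for all }X.$$
*Solutions grow subexponentially almost surely, and every stationary distribution satisfies $\int|X|^2d\pi\le C$.*

**Proof.** Start a new time interval whenever one unit of time has passed or some $B_i$ has moved by one. The number $n_t$ of intervals meeting $[0,t]$ has all exponential moments.

On an interval starting at $t_0$, the variables $x_i=e^{-\sigma_i(B_i-B_i(t_0))}X_i$ solve an ordinary differential equation that preserves positivity. The incidence contributes nonpositively to the derivative of $\ell=1+e^2x_1+x_2+x_3+x_4$, so $\ell'\le C\ell$. Since $|\nabla f|\le C(1+|X|)$, the first assertions follow with $K_t=C^{n_t}$.

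Let $N=S+A+I+R$. For every $\eta>0$, the process $e^{-\eta t}(N+\Lambda/\eta)$ is a positive supermartingale, hence is almost surely bounded. Finally, $LN^2\le2\Lambda N-(2\mu-\max_i\sigma_i^2)N^2\le C\varepsilon-\mu N^2$. ∎

Let $U$ be the complex Ornstein–Uhlenbeck process $dU=-U\,dt+d\widetilde B$, where $\widetilde B$ has independent standard real and imaginary parts. Write $\langle U,V\rangle=\operatorname{Re}(\bar UV)$.

**Lemma 3.** *For each $Q\ge0$ there is a number $\Phi(Q)$ such that the solution of*
$$V'=iQ\langle U,V\rangle U$$
*satisfies $t^{-1}\ln|V(t)|\to\Phi(Q)$ almost surely, for every $U(0)$ and every $V(0)\ne0$. The function $\Phi$ is continuous and strictly increasing, $0\le\Phi(Q)\le Q/2$, and $\Phi(35)>1$. Thus $\Phi(Q_c)=1$ for a unique $Q_c$, and $2\le Q_c<35$.*

**Proof.** Let $Q>0$. We use Fourier moments of the angle, in the spirit of Frisch and Lloyd (1960). Put $\tau=|U|^2$, $\psi=\arg V-\arg U$ and $\zeta=-e^{2i\psi}$. Then
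$$(\ln|V|)'=-\tfrac12Q\tau\operatorname{Im}\zeta,\qquad (\arg V)'=\tfrac14Q\tau(2-\zeta-\zeta^{-1}).$$

Take any stationary law of $(U,V/|V|)$, and let $\Phi$ be its mean growth rate. The variable $\tau$ has density $e^{-\tau}$, so $\Phi\le Q/2$. Set $m_n(\tau)=\mathbb E[\zeta^n\mid\tau]$, so that $m_0=1$ and $|m_n|\le1$. Testing stationarity on $g(\tau)\zeta^n$ gives, for $n\ge1$,
$$2\tau m_n''+(2-2\tau)m_n'-\frac{2n^2}\tau m_n+\frac{inQ\tau}2(2m_n-m_{n+1}-m_{n-1})=0. \tag{3}$$
This holds weakly on $(0,\infty)$, and hence classically.

Define bilinear forms
$$\mathcal A(m,g)=\sum_{n\ge1}\mathbb E\Big[\frac{2\tau}n m_n'g_n'+\frac{2n}\tau m_ng_n\Big],\qquad
\mathcal B(m,g)=\sum_{n\ge0}\mathbb E\Big[\frac\tau2(m_{n+1}-m_n)(g_{n+1}-g_n)\Big],$$
and write $\mathcal A[g]=\mathcal A(g,\bar g)$. Suppose that $g_0$ is constant, that $g_n\in C_c^\infty(0,\infty)$ for $n\ge1$, and that only finitely many $g_n$ are nonzero. Then (3) gives
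$$\mathcal A(m,g)-iQ\mathcal B(m,g)=g_0\Omega,\qquad \Omega=\tfrac{iQ}2\mathbb E[\tau(m_1-1)],\qquad \operatorname{Re}\Omega=\Phi. \tag{4}$$

*Finite energy.* Choose cutoffs $\eta\in C_c^\infty(0,\infty)$, logarithmic near zero, with $\eta\uparrow1$ and $\mathbb E[\tau\eta'^2]\to0$. Testing (3) with $\eta^2\bar m_n$ shows that each summand of $\mathcal A[m]$ is finite. The same cutoffs extend (4) to finite sequences of bounded functions with finite $\mathcal A$-energy.

Now take $g_n=\chi_n^2\bar m_n$ with $\chi_n=(1-n/N)_+$. By Cauchy–Schwarz,
$$\mathcal B(m,g)=E_N+O\big(\sqrt{E_N/N}\big),\qquad E_N=\sum_n\chi_n^2\,\mathbb E\big[\tfrac\tau2|m_{n+1}-m_n|^2\big].$$
The imaginary part of (4) bounds $E_N$. The real part then gives $\mathcal A[m]=\Phi$. Multiplying by $\chi_n^2$ and letting $N\to\infty$ also extends (4) to all bounded sequences $g$ with $g_0$ constant and both energies finite.

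*Monotonicity.* Let $m^1,m^2$ come from stationary laws at $Q_1,Q_2$, with rates $\Phi_1,\Phi_2$. Test each equation with the conjugate of the other sequence and eliminate $\mathcal B$. This gives
$$Q_2\Phi_1+Q_1\Phi_2=(Q_1+Q_2)\operatorname{Re}\mathcal A(m^1,\overline{m^2}),$$
and therefore
$$\mathcal A[m^1-m^2]=\frac{(Q_2-Q_1)(\Phi_2-\Phi_1)}{Q_1+Q_2}. \tag{5}$$

Taking $Q_1=Q_2$ shows that all stationary laws have the same rate. The occupation argument then gives the almost sure limit. Identity (5) also gives monotonicity, and it gives continuity because its left side is at least $(\sqrt{\Phi_1}-\sqrt{\Phi_2})^2$.

If $Q_1\neq Q_2$ and $\Phi_1=\Phi_2$, then $m^1=m^2$. By (3), $m_n$ is then affine in $n$. Boundedness forces $m_n\equiv1$, which contradicts $\mathcal A[m]<\infty$.

*Lower bound.* Take $g$ real with $g_0=0$. In the imaginary part of (4), sum by parts and use Cauchy–Schwarz together with $\Phi=\mathcal A[\operatorname{Re}m]+\mathcal A[\operatorname{Im}m]$. We get
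$$\Big(\frac Q2\mathbb E[\tau g_1]\Big)^2\le\Phi\,\Big(\mathcal A[g]+Q^2\sum_{n\ge1}\frac{\mathbb E[\tau^3(g_{n+1}-2g_n+g_{n-1})^2]}{8n}\Big).$$

Choose $g_n=l_n\tau e^{-\tau/2}$, where $(l_1,\dots,l_9)=(3,5,6,6,5,4,3,2,1)$ and the other $l_n$ vanish. Then
$$\tfrac12\mathbb E[\tau g_1]=\tfrac89,\qquad \mathcal A[g]=\tfrac3{16}\sum l_n^2/n+\tfrac12\sum nl_n^2<328,$$
and the last sum above equals $\frac{15}{64}\cdot\frac{131}{60}=\frac{131}{256}$. Hence
$$\Phi(Q)\ge\frac{(64/81)Q^2}{328+(131/256)Q^2},$$
which exceeds one at $Q=35$. ∎

The next lemma is an irreducibility statement of the kind used by Furstenberg and Kifer (1983).

**Lemma 4.** *Let $Q,\varkappa>0$, and let $w=(V,v)\in\mathbb C\times\mathbb R$ solve*
$$V'=-V+i(Q\langle U,V\rangle+v)U,\qquad v'=-\varkappa v .$$
*Under every stationary law of $(U,w/|w|)$, the mean of $(\ln|w|)'$ lies between $\Phi(Q)-1$ and $\max\{\Phi(Q)-1,-\varkappa\}$.*

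**Proof.** It suffices to treat ergodic laws. If $v=0$ almost surely, the rate is $\Phi(Q)-1$. Otherwise $v\ne0$ almost surely, and stationarity of $|v|/|w|$ shows that the rate is $-\varkappa$. In this case we must exclude $-\varkappa<\Phi(Q)-1$.

Suppose that this inequality holds. Given $U(0)$, sample two initial directions independently and drive them with the same path $U$. The solution $w^1(t)/v^1(0)-w^2(t)/v^2(0)$ lies in the plane $v=0$ and grows at rate at most $-\varkappa$. By Lemma 3 it vanishes. Thus $V/v$ is a measurable function of $U$.

For real $\chi\in C_c^\infty(\mathbb C)$, write $\chi(V/v)=g(U)$. The time derivative of $\chi(V/v)$ is bounded by $C(1+|U|^2)$. The spectral gap of $U$ gives
$$2(1-e^{-t})\operatorname{Var}g(U)\le\mathbb E|g(U(t))-g(U(0))|^2\le Ct^2 .$$
Letting $t\to0$ shows that $V/v$ is a constant $V_0$. Then $(\varkappa-1)V_0+i(Q\langle U,V_0\rangle+1)U=0$ for all $U$. This is impossible because the linear term is $iU$. ∎

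## 3 Dynamical properties

Put $(s,x,y,\rho)=(S/S^*,A/A^*,I/I^*,R/R^*)$. A tilde denotes the deviation from one, as in $\tilde s=s-1$. Define
$$\hat x=\frac{(1+bA^*)x}{1+bA^*x},\qquad \hat y=\frac{(1+bI^*)y}{1+bI^*y},\qquad \hat F=p\hat x+q\hat y,\qquad m=\frac{\delta_AA^*}{rR^*}.$$
Then $1-m\asymp1$. The noise keeps its form, and the drift becomes
$$
\begin{aligned}
Ls&=j(1-s\hat F)-\mu\tilde s+j\theta\tilde\rho,& Lx&=a(s\hat F-x),\\
Ly&=c(x-y),& L\rho&=r(mx+(1-m)y-\rho).
\end{aligned}\tag{6}
$$

We also use the logarithmic variables
$$P=\ln s,\qquad \Theta=(1-k)\ln x+k\ln y,\qquad \xi=\ln(x/y),\qquad \nu=\theta\ln\rho+\theta rP/j,$$
and the global coordinates
$$u_1=\frac{\Theta-\nu}h,\qquad u_2=\frac P{h\omega T},\qquad u_3=\frac\nu{h^2},\qquad u_4=\frac{\xi-P/(cT)}{h^3}.$$
In these coordinates the noise is additive and nondegenerate. Set $R_h=h^{-1/100}$ and $\mathbb B=\{|u|\le2R_h\}$.

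### 3.1 Stationary distribution and concentration

Let $L_0$ be the generator of (1) without noise.

**Lemma 5.** *There is a $C^2$ function $W\ge0$ on $\mathbb R^4_+$ such that*
$$L_0W\le-C^{-1}\varepsilon\min(W,1),\qquad LW\le-C^{-1}\varepsilon\min(W,1)+C\varepsilon h^2. \tag{7}$$
*The set $\{W\le1\}$ is compact, and on it*
$$W\asymp\varepsilon^{-1}(\tilde s^2+\tilde\rho^2)+\tilde x^2+\tilde y^2,\qquad \sum_i\sigma_i^2(X_i\partial_iW)^2\le C\varepsilon h^2W. \tag{8}$$
*In particular, without noise $X^*$ attracts compact subsets of $\mathbb R_+^4$ uniformly.*

**Proof.** *Step 1: a weighted population size.* Choose $\mu_1\in[\mu,r)$ with
$$1-\frac{\mu_1}a=\frac{\theta r}{r-\mu_1}\Big(m+\frac{(1-m)c}{c-\mu_1}\Big).$$
At $\mu_1=\mu$, the left side is $(\delta_A+\alpha)/a$ and the right side is $(\delta_A+\alpha\delta_I/(\delta_I+d))/a$. The right side diverges as $\mu_1\uparrow r$, so a root exists. The equation shows that $g:=r-\mu_1\sim\theta r$. Put
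$$\ell=\frac{\tilde x}a+\frac{\theta r(1-m)}{g(c-\mu_1)}\tilde y,\qquad n=\tilde s+j\ell+\frac{j\theta}g\tilde\rho .$$
Then $n-\tilde s\ge-C$ and $s+\varepsilon x+\varepsilon y+\rho\le C(1+|n|)$. By (6),
$$Ln=-\mu_1n+(\mu_1-\mu)\tilde s\le-\mu(n-N_0)$$
for a constant $N_0\ge1$.

*Step 2: a Volterra function.* Let $G(t)=t-1-\ln t$. As in Korobeinikov and Maini (2005), we start from a function of Volterra type,
$$W_1=G(s)/j+G(x)/a+qG(y)/c .$$
Direct calculation gives
$$
\begin{aligned}
L_0W_1={}&-G(1/s)-pG(s\hat x/x)-qG(s\hat y/x)-qG(x/y)\\
&+p[G(\hat x)-G(x)]+q[G(\hat y)-G(y)]-\frac{\mu\tilde s^2}{js}+\theta\tilde\rho\,\frac{\tilde s}s .
\end{aligned}
$$
The square brackets are nonpositive, since $\hat x$ lies between $1$ and $x$, and likewise for $\hat y$.

Fix $s_0\in(0,1)$ such that $\theta/s\le G(1/s)$ for $s\le s_0$. Choose a smooth, bounded, nondecreasing function $\psi$ that equals $t/(1+t)$ for $t\ge s_0-1$, is at least $t/(1+t)$ for $t>-1$, and is constant for $t\le-1$. Write $\Psi(t)=t\psi(t)$.

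Since $\tilde\rho>-1$, we have $\theta\tilde\rho(\tilde s/s-\psi(\tilde s))\le G(1/s)$. Substituting $j\theta\tilde\rho=g(n-\tilde s-j\ell)$ gives
$$L_0W_1\le-qG(x/y)-\frac{\mu+g}j\Psi(\tilde s)+\frac gjn\psi(\tilde s)-g\ell\psi(\tilde s).$$

Set $k_0=g/(\mu_1-\mu/2)$ and
$$W_2=\frac1j\Big(k_0\int_0^n\psi(t)\,dt+(n-N_0)_+^3\Big).$$
We have
$$gn\psi(\tilde s)+k_0(\mu_1-\mu)\tilde s\psi(n)\le g[\Psi(\tilde s)+\Psi(n)].$$
Indeed, the left side is nonpositive if $n\tilde s\le0$. Otherwise use $k_0(\mu_1-\mu)\le g$ and $(n-\tilde s)(\psi(n)-\psi(\tilde s))\ge0$. Consequently
$$L_0(W_1+W_2)\le-qG(x/y)-\frac\mu j\Big[\Psi(\tilde s)+\frac{k_0}2\Psi(n)+3(n-N_0)_+^3\Big]-g\ell\psi(\tilde s).$$

Put
$$z=(1-k)x+ky,\qquad \vartheta=\frac{x-y}{x+y},\qquad \mathcal D=\tilde s^2+n^2+|n|^3+\vartheta^2 .$$
Using $-1<\tilde s\le n+C$ and $|\tilde x|+|\tilde y|\le C(|\tilde z|+z|\vartheta|)$, we obtain constants $c_0,C_0>0$ with
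$$L_0(W_1+W_2)\le-c_0\mathcal D+C_0\varepsilon(|\tilde z|+z|\vartheta|)\min(1,|\tilde s|). \tag{9}$$

*Step 3: a cross term.* Let $w=\tilde s+j(\tilde x/a+k\tilde y/c)$. Then
$$Lw=-j\tilde z-(\mu+g)\tilde s+gn-gj\ell,\qquad Lz=(s\hat F-px-qy)/T .$$
Take a smooth $\zeta$ with $0\le z\zeta'\le\eta$, with $\zeta=\eta\ln z$ on $[1/z_1,z_1]$, and with $\zeta'$ supported in $[1/(2z_1),2z_1]$. Define
$$W_3=w\zeta(z),\qquad E=\tilde z\zeta(z)\ge0 .$$
Constants denoted $C'$ may depend on $\eta$ and $z_1$. We have $\zeta^2+\min(\tilde z^2,|\tilde z|)\le C'E$.

On the support of $\zeta'$, both $|w|$ and $|Lz|/z$ are at most $C|\tilde s|+C'\varepsilon(|\tilde z|+|\vartheta|)$. Thus
$$|w\zeta'Lz|\le C\eta\tilde s^2+C'\varepsilon^2(E+\mathcal D).$$
First fix $\eta$ with $C\eta\le c_0/4$. Then fix $z_1\ge2$ so large that $j\eta\ln z_1\ge12C_0\varepsilon$.

For $z\ge z_1$, the last term of (9) is at most $jE/4$. For $z\le z_1$, Young's inequality bounds it by $C'\varepsilon^{1/2}(\mathcal D+\varepsilon E)$. The latter bound also holds everywhere for $|\zeta\,Lw+jE|$. Hence $W=W_1+W_2+W_3$ satisfies
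$$L_0W\le-\tfrac12(c_0\mathcal D+jE). \tag{10}$$

*Step 4: the Itô terms.* The contribution of $W_1$ is $O(\varepsilon^{3/2})$, and that of $W_3$ is $O(\varepsilon^{3/2}(1+|\tilde s|))$. For $W_2$, the quadratic variation rate of $n$ is at most $C\varepsilon^{5/2}(1+n^2)+C\varepsilon^{7/2}z^2$, and
$$W_2''(n)\le C\varepsilon^{-1}\big[(1+n^2)^{-1}+(n-N_0)_+\big].$$
Since $\varepsilon z\le C(1+|n|)$, the contribution of $W_2$ is at most $C\varepsilon^{3/2}(1+z)+C\varepsilon^{1/2}\mathcal D$. As $z\le C(1+E)$, we conclude that
$$LW\le-C^{-1}(\mathcal D+\varepsilon E)+C\varepsilon^{3/2}. \tag{11}$$

Finally,
$$W_1+W_2\ge C^{-1}[\varepsilon^{-1}(\tilde s^2+n^2)+G(x)+G(y)].$$
Since $|\zeta|\le C\min(1,|\tilde x|+|\tilde y|)$, Young's inequality gives $|W_3|\le C\varepsilon^{1/2}(W_1+W_2)$. This proves positivity, compactness and the first part of (8). On $\{W\le1\}$, the derivatives of $W$ in $s,\rho$ are $O(\sqrt{W/\varepsilon})$ and those in $x,y$ are $O(\sqrt W)$. This gives the second part.

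If $\mathcal D+\varepsilon E$ is below a small constant times $\varepsilon$, then $(s,x,y,\rho)$ is near $(1,1,1,1)$ and $\varepsilon W\le C(\mathcal D+\varepsilon E)$. So $\mathcal D+\varepsilon E\ge C^{-1}\varepsilon\min(W,1)$ everywhere. Now (7) follows from (10) and (11). ∎

**Theorem 1.** *Under (H1) and (H2), for small $\varepsilon$, system (1) has a unique stationary distribution $\pi$ on $\mathbb R_+^4$, and the conclusions of Lemma 1(a) hold. Moreover, for every $N$,*
$$\int_{\mathbb B}|u|^Nd\pi\le C_N,\qquad \mathbb P_\pi\Big(\sup_{t\le1/h}|u(t)|>R_h\Big)=O(h^\infty).$$

**Proof.** The first assertion follows from Lemmas 1, 2 and 5.

Put $\widehat W=\min(W,1)$. By (7) and (8), the drift of $\int_0^W\min(t,1)^Ndt$ is at most
$$\varepsilon\big(-C^{-1}\widehat W^{N+1}+C_Nh^2\widehat W^N\big).$$
Time averaging and induction give $\int\widehat W^Nd\pi\le C_Nh^{2N}$. In particular $\pi(W\ge\frac12)=O(h^\infty)$.

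On $\{W\le1\}$, (8) gives $|u_1|+|u_2|+|u_3|\le C\sqrt W/h$. On the same set,
$$L\xi=-aq(1-e^{-\xi})-c(e^\xi-1)+O(h^2\sqrt W+h^6),$$
and the noise in $\xi$ is $O(h^3)$. Therefore
$$L(\xi/h^3)^{2N}\le-C_N^{-1}(\xi/h^3)^{2N}+C_N(1+W/h^2)^N .$$
Apply stationarity to $(\xi/h^3)^{2N}$ times a cutoff that equals one for $W\le\frac12$ and zero for $W\ge1$. The cutoff errors are polynomial in $1/h$ and are supported on a set of measure $O(h^\infty)$. This proves the moment bounds, and also $\pi(|u|>R_h/2)=O(h^\infty)$.

For the last assertion, take a smooth function of $u$ that vanishes for $|u|\le R_h/2$ and equals one for $|u|\ge R_h$. Its drift and quadratic variation rate are polynomial in $1/h$ and vanish for $|u|\le R_h/2$. Itô's formula and Doob's inequality bound its expected supremum over $[0,1/h]$ by $O(h^\infty)$. ∎

### 3.2 Escape from the contracting direction

Write $\mathcal O_n$ for a smooth function on $\mathbb B$ which, with its first two derivatives, is bounded by $Ch^n(1+|u|)^{10}$, and hence by $Ch^{n-0.1}$.

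The quantities $\Theta,\ \ln\rho,\ P,\ \xi$ are linear forms in $u$ of orders $h,\ h^2,\ h^3,\ h^3$, respectively. Since $x=e^{\Theta+k\xi}$, $y=e^{\Theta-(1-k)\xi}$ and $bA^*,bI^*=O(h^4)$, we have $\hat F=e^\Theta+(k-q)\xi+\mathcal O_4$. Put $K=aq+c=acT$. Taylor expansion of (6) gives
$$
\begin{aligned}
L\Theta&=\frac{P+P^2/2+q\xi(\xi-P)}T-\kappa_1\Big(\Theta+\frac{\Theta^2}2\Big)-\frac{(1-k)\sigma_2^2+k\sigma_3^2}2+\mathcal O_7,\\
LP&=j(1+\nu-e^\Theta)-(j+\mu+\theta r)P-j(k-q)\xi+\mathcal O_8,\\
L\nu&=-\kappa_3\nu+\mathcal O_7,\\
L\xi&=aP-K\xi+\mathcal O_5 .
\end{aligned}
$$

Set $g_i=Lu_i$ and $\kappa_4=\omega h^2(k-q)=O(h^4)$. Using $1/(cT)=k/q$, we obtain
$$
\begin{aligned}
g_1&=\omega u_2-\kappa_1u_1+\mathcal O_5,\\
g_2&=-\omega\big[u_1+\tfrac12hu_1^2+h^2(\tfrac16u_1^3+u_1u_3)\big]-\kappa_2u_2-\kappa_4u_4+\mathcal O_5,\\
g_3&=-\kappa_3u_3+\mathcal O_5,\\
g_4&=-Ku_4+\mathcal O_2 .
\end{aligned}\tag{12}
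$$
The term $q\xi^2/T$ in $L\Theta$ gives the more precise relation
$$\partial_4^2g_1=\frac{2q}Th^5+O(h^{5.9}). \tag{13}$$

Let $D(t)=\nabla\varphi_t(X(0))D(0)$ be a nonzero tangent vector. Its expression $v$ in the coordinates $u$ solves $v'=\nabla g(u)v$. Write $v_c=(v_1,v_2,v_3)$ and $g_c=(g_1,g_2,g_3)$, and define
$$\mathcal G=\{|u|\le R_h,\ |v_4|\le|v_c|\}.$$

**Lemma 6.** *Uniformly over all stationary laws $\Pi$ of $(X,D/|D|)$, we have $\Pi(\mathcal G^c)=O(h^\infty)$.*

**Proof.** Put $\varrho=v_c/v_4$. By (12), while $u\in\mathbb B$ and $|\varrho|\le1$,
$$\varrho'=K\varrho+\partial_4g_c(u)+\mathcal E(u,\varrho), \tag{14}$$
where $\mathcal E(u,0)=0$ and
$$|\partial_4g_c|\le Ch^4,\quad |\nabla\partial_4g_c|\le Ch^{4.9},\quad |\partial_\varrho\mathcal E|\le Ch^{1.9},\quad |\partial_u\mathcal E|\le Ch^{1.9}|\varrho| .$$
For a suitable constant $C_0$, it follows that $|\varrho|'\ge K|\varrho|/2$ when $C_0h^4\le|\varrho|\le1$. So, while $u$ remains in $\mathbb B$, the cone $|v_4|\le|v_c|$ is forward invariant. It is reached in time $O(\ln(1/h))$ once $|\varrho|\ge C_0h^4$.

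Let $t_0=h^{-0.1}$. Call a path *trapped* if $u\in\mathbb B$ and $|\varrho|\le C_0h^4$ throughout $[0,t_0]$. By Theorem 1 and stationarity at time $2t_0$, it suffices to show that trapping has probability $O(h^\infty)$, uniformly in the initial condition.

Write $B_2(t)=B^\perp(t)+\zeta\min(t,1)$, where $\zeta=B_2(1)$ is standard normal and independent of $B^\perp$. Fix the initial condition and $B_1,B^\perp,B_3,B_4$. Suppose that two values $\zeta_1,\zeta_2$ both give trapped paths. Let $\Delta$ denote the difference between these paths, and put $\varsigma=\sigma_2(\zeta_1-\zeta_2)/h^3$.

With $e_4$ the fourth coordinate vector, (12) gives
$$(\Delta u)'=-K\Delta u_4\,e_4+O(h^{1.9})|\Delta u|+\varsigma(e_4+O(h^2))\mathbf 1_{[0,1]}.$$
By Gronwall's inequality, on $[0,t_0]$,
$$\Delta u=\varsigma\big(E(t)e_4+O(h^{1.8})\big),\qquad E(t)=\int_0^{\min(t,1)}e^{-K(t-t')}dt' .$$

Put $\Xi=e^{-Kt}\Delta\varrho$, so that $\Xi(0)=0$. Equation (14) yields
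$$\Xi'=e^{-Kt}\big[\Delta(\partial_4g_c)+O(h^{5.9}|\varsigma|)\big]+O(h^{1.9})|\Xi| .$$
Hence $|\Xi|\le Ch^{4.9}|\varsigma|$ on $[0,t_0]$. Inserting this bound and (13) in the first component gives
$$\Xi_1(t_0)=\varsigma h^5\Big(\frac{2q}T\int_0^{t_0}e^{-Kt}E(t)\,dt+O(h^{0.9})\Big).$$
The factor in parentheses is bounded below by a positive constant. On the other hand, trapping gives $|\Xi(t_0)|\le2C_0h^4e^{-Kt_0}$. Since $\sigma_2\ge\varepsilon^M$,
$$|\zeta_1-\zeta_2|\le Ch^2\sigma_2^{-1}e^{-Kt_0}=O(h^\infty).$$
Thus the trapping values of $\zeta$ lie in an interval of length $O(h^\infty)$. Since $\zeta$ has a bounded density, the lemma follows. ∎

### 3.3 The top Lyapunov exponent

By Lemma 2, Theorem 1 and the subadditive ergodic theorem, the limit
$$\lambda=\lim_{t\to\infty}t^{-1}\ln\|\nabla\varphi_t(X)\|$$
exists almost surely for $\pi$-almost every $X$ and is constant.

The drift $L\ln|D|$ depends only on $(X,D/|D|)$ and is bounded by $C(1+|X|)$. For a stationary law $\Pi$ of this pair, put $\lambda(\Pi)=\int L\ln|D|\,d\Pi$. The occupation argument, applied to four basis vectors, shows that
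$$\inf_\Pi\lambda(\Pi)\le\lambda\le\sup_\Pi\lambda(\Pi).$$

**Theorem 2.** *Assume (H1) and (H2). As $\varepsilon\to0$, uniformly in the $\sigma_i$ and in $\Pi$,*
$$\lambda(\Pi)\le\max\{\kappa(\Phi(Q)-1),-\kappa_3\}+o(\varepsilon),$$
*and, if $Q\ge1$,*
$$\lambda(\Pi)\ge\kappa(\Phi(Q)-1)-o(\varepsilon).$$
*The same bounds hold for $\lambda$. In particular, $\lambda=\kappa(\Phi(Q)-1)+o(\varepsilon)$ when $Q\ge Q_c$.*

**Proof.** We combine a normal form with averaging. For a related use of averaging in a planar oscillator, see Baxendale (2004).

*Step 1: normal form.* Let $Z=u_1-iu_2$ and $\kappa'=(\kappa_1-\kappa_2)/2$. By (12),
$$LZ=i\omega\big[Z+\tfrac12hu_1^2+h^2(\tfrac16u_1^3+u_1u_3)\big]-\kappa Z-\kappa'\bar Z+i\kappa_4u_4+\mathcal O_5 .$$
Define
$$H=-\frac{Z^2}8+\frac{|Z|^2}4+\frac{\bar Z^2}{24},\qquad Y=Z+hH+\frac{i\kappa_4}Ku_4 .$$
The polynomial $H$ satisfies
$$\tfrac12u_1^2+Z\partial_ZH-\bar Z\partial_{\bar Z}H=H,\qquad \partial_ZH-\partial_{\bar Z}H=\bar Z/6-Z/2 .$$
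Itô's formula therefore gives
$$
\begin{aligned}
dY&=\big[i\omega Y+i\omega h^2\mathcal C(Y,u_3)-\kappa Y-\kappa'\bar Y+\mathcal O_5\big]dt+d\mathcal M+\mathcal O_3\,dB,\\
du_3&=[-\kappa_3u_3+\mathcal O_5]dt+\mathcal O_3\,dB,
\end{aligned}\tag{15}
$$
where
$$\mathcal C=\tfrac16(\operatorname{Re}Y)^3+\tfrac12(\operatorname{Re}Y)^2\Big(\frac{\bar Y}6-\frac Y2\Big)+u_3\operatorname{Re}Y,$$
$$\mathcal M=h^{-1}\Big((1-k)\sigma_2B_2+k\sigma_3B_3-\frac{i\sigma_1}{\omega T}B_1\Big).$$
The covariance matrix of $\mathcal M(1)$ has trace $\Sigma^2/h^2=O(\varepsilon)$. Averaging the vector field $\mathcal C$ over rotations of $Y$ gives
$$\Big(\frac1{16}-\frac5{48}\Big)|Y|^2Y+\frac{u_3}2Y=\Big(\frac{u_3}2-\frac{|Y|^2}{24}\Big)Y. \tag{16}$$

*Step 2: localization.* Let $w=(V,v_3)$ be the image of $v$ under the derivative of $u\mapsto(Y,u_3)$, and put $e=w/|w|$. On $\{u\in\mathbb B,\ |v_4|\le2|v_c|\}$ we have $|w|\asymp|v|$. There $w$ solves the linearization of the explicit terms of (15), with errors $O(h^{4.9})|w|\,dt+O(h^{2.9})|w|\,dB$.

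Let $\mathcal R$ generate the simultaneous rotation of $Y$ and $V$. For smooth compactly supported $\psi(Y,u_3,e)$, we obtain on $\mathcal G$
$$\varepsilon^{-1}L\psi=\frac\omega\varepsilon\mathcal R\psi+\mathcal L_\varepsilon\psi+O(h^{1/2}),\qquad
\varepsilon^{-1}L\ln|w|=\mathcal L_\varepsilon\ln|w|+O(h^{1/2}). \tag{17}$$
Here $\varepsilon\mathcal L_\varepsilon$ is the generator of (15) and its linearization, with $i\omega Y$ and the error terms removed. The operator $\mathcal L_\varepsilon$ has polynomial coefficients, with parameters bounded uniformly in $\varepsilon$.

Take a smooth cutoff $\chi(u,v/|v|)$ that equals one on $\mathcal G$ and is supported in the larger set above. Both $\chi\psi$ and $\chi\ln(|w|/|D|)$ are smooth and compactly supported on $\mathbb R_+^4\times S^3$. Their images under $L$ are bounded by a power of $1/h$. Stationarity, Lemma 6 and the second moment bound of Lemma 2 give
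$$\int_{\mathcal G}L\psi\,d\Pi=O(h^\infty),\qquad \lambda(\Pi)=\int_{\mathcal G}L\ln|w|\,d\Pi+O(h^\infty). \tag{18}$$

*Step 3: the limit.* Take any sequence $\varepsilon\to0$, with admissible intensities and stationary laws $\Pi$. Pass to a subsequence along which the parameters of $\mathcal L_\varepsilon$ converge, and call the limit operator $\mathcal L_0$. Write $\bar\kappa,\bar\kappa_3,\bar\omega,\bar\Sigma$ for the limits of $\kappa/h^4,\ \kappa_3/h^4,\ \omega/h^2,\ \Sigma/h^3$. Then
$$Q\to\bar Q=\bar\omega\bar\Sigma^2/(24\bar\kappa^2).$$

By Theorem 1, the laws of $(Y,u_3,e)$ under $\Pi|_{\mathcal G}$ have bounded moments of every order. We may therefore assume that they converge, with their moments, to a probability measure $\bar\Pi$. By (17) and (18),
$$\lambda(\Pi)/\varepsilon\to\int\mathcal L_0\ln|w|\,d\bar\Pi .$$

Since $\omega/\varepsilon\to\infty$, the same formulas give $\int\mathcal R\psi\,d\bar\Pi=0$, so $\bar\Pi$ is rotation invariant. They also give $\int\mathcal L_0\psi\,d\bar\Pi=0$ for rotation-invariant $\psi$.

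In this last identity and in the growth rate, we may replace $\mathcal L_0$ by its average over rotations. The identity then holds for every $\psi$, by averaging $\psi$. We may also subtract $\bar\omega(u_3/2-|Y|^2/24)\mathcal R$ from the operator, since this term integrates to zero and annihilates $\ln|w|$.

By (16) and Lemma 1(b), the $(Y,e)$-marginal of $\bar\Pi$ is therefore stationary for
$$dY=-\bar\kappa Y\,dt+\frac{\bar\Sigma}{\sqrt2}\,d\widetilde B,\qquad
V'=-\bar\kappa V+i\bar\omega\Big(\frac{v_3}2-\frac{\langle Y,V\rangle}{12}\Big)Y,\qquad v_3'=-\bar\kappa_3v_3,$$
and $\lim\lambda(\Pi)/\varepsilon$ is its mean growth rate.

If $\bar\Sigma=0$, then $Y=0$ almost surely and the rate is at most $\max\{-\bar\kappa,-\bar\kappa_3\}$. This is the required upper bound, since $\Phi(0)=0$.

If $\bar\Sigma>0$, use the time $\bar\kappa t$, put $Y=\bar\Sigma U/\sqrt{2\bar\kappa}$, take complex conjugates and rescale $v_3$. The system becomes that of Lemma 4, with parameters $\bar Q$ and $\varkappa=\bar\kappa_3/\bar\kappa$. Hence
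$$\bar\kappa(\Phi(\bar Q)-1)\le\lim\frac{\lambda(\Pi)}\varepsilon\le\max\{\bar\kappa(\Phi(\bar Q)-1),-\bar\kappa_3\}.$$
The sequence was arbitrary and $\Phi$ is continuous, so the uniform bounds follow. ∎

## 4 Synchronization and chaos

We now pass from tangent vectors to pairs of solutions.

**Theorem 3.** *Assume (H1) and (H2), and fix $\eta>0$. There is $\varepsilon_0>0$ such that the following holds for $\varepsilon<\varepsilon_0$. Let $X^1,X^2$ be solutions of (1) driven by the same Brownian motions, with any two distinct deterministic initial values in $\mathbb R^4_+$.*

*(i) If $Q\le Q_c-\eta$, then $\lambda<0$ and, almost surely,*
$$\limsup_{t\to\infty}\frac1t\ln|X^1(t)-X^2(t)|<0 .$$

*(ii) If $Q\ge Q_c+\eta$, then $\lambda>0$ and, almost surely,*
$$\liminf_{t\to\infty}\frac1t\int_0^t\min\{1,|X^1(t')-X^2(t')|\}\,dt'>0 .$$

**Proof.** By Lemma 3 and Theorem 2, for small $\varepsilon$ we have $\lambda<0$ in case (i), and $\lambda\ge\inf_\Pi\lambda(\Pi)>0$ in case (ii).

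*Case (i).* We combine local contraction with controllability, following the strategy of Flandoli et al. (2017).

Choose $t_1$ with $\mathbb E_\pi\ln\|\nabla\varphi_{t_1}\|<0$. Along a stationary solution $X$, consider the solution map from time $nt_1$ to time $(n+1)t_1$. Let $l_n$ be the supremum of the norm of its derivative over the points of $\mathbb R^4_+$ within distance $r_0$ of $X(nt_1)$. By Lemma 2 and monotone convergence, $\mathbb E\ln l_0<0$ for small $r_0$.

By the ergodic theorem, the products $l_0\cdots l_{n-1}$ decay exponentially. The mean value inequality then shows, by induction, that the ball about $X(0)$ of radius $r_0/\sup_{n\ge0}(l_0\cdots l_{n-1})$ contracts exponentially. Lemma 2 controls the intermediate times. Hence there is a deterministic open ball $O$ whose diameter under $\varphi_t$ decays exponentially with positive probability.

Let $\mathcal K$ be compact with $\pi(\mathcal K)>1/2$. In logarithmic coordinates, the driving path $B_i(t)=\sigma_it/2$ produces the deterministic system. By Lemma 5, this path brings $\mathcal K$ arbitrarily close to $X^*$. A short, steep linear piece of driving path then translates the image into $O$. By continuity and the full support of Wiener measure, $\mathbb P(\varphi_{t_2}(\mathcal K)\subset O)>0$ for some $t_2$.

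Thus every pair starting in $\mathcal K^2$ synchronizes exponentially with probability bounded below by a positive constant. Each solution spends an asymptotic fraction $\pi(\mathcal K)>1/2$ of its time in $\mathcal K$, so the pair visits $\mathcal K^2$ at arbitrarily large times. The strong Markov property and Lévy's zero–one law prove (i).

*Case (ii).* The difference $D=X^2-X^1$ solves the linear equation
$$dD_i=(JD)_i\,dt+\sigma_iD_i\,dB_i,\qquad J=\int_0^1\nabla f(X^1+\vartheta D)\,d\vartheta ,$$
so it never vanishes. Both $\nabla f$ and $\nabla^2f$ grow at most linearly. Therefore
$$|J-\nabla f(X^1)|\le C(1+|X^1|+|X^2|)\min(1,|D|). \tag{19}$$

Fix a countable family of test functions of $(X^1,D/|D|)$ that is dense in $C_c^2$. Work on the almost sure event where the martingale parts of these functions and of $\ln|D|$ are $o(t)$, the occupation measures of $X^1$ converge to $\pi$, the time averages of $|X^1|^2+|X^2|^2$ converge, and both solutions grow subexponentially.

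Suppose that the averages of $\min(1,|D|)$ tend to zero along some sequence $t_n\to\infty$. By Cauchy–Schwarz, so do the averages of (19). Along a subsequence, the occupation measures of $(X^1,D/|D|)$ converge to a probability measure $\Pi$. By (19) and Lemma 1(b), $\Pi$ is stationary for the tangent process.

Itô's formula and uniform integrability now give $t_n^{-1}\ln|D(t_n)|\to\lambda(\Pi)>0$. This contradicts subexponential growth and proves (ii). ∎

## 5 Examples

**Example 1 (equal intensities).** Suppose that all four intensities equal $\sigma\in[\varepsilon^M,M\varepsilon^{5/4}]$. Then (2) becomes
$$Q=\frac{\sigma^2}{24\,\omega T^2\kappa^2}(1+O(\varepsilon)).$$
Put
$$\sigma_c=T\kappa\sqrt{24Q_c\,\omega}.$$
For fixed $\eta\in(0,1)$ and small $\varepsilon$, Theorem 3 gives synchronization if $\sigma\le(1-\eta)\sigma_c$ and chaos if $\sigma\ge(1+\eta)\sigma_c$.

The limits of $T,\ q,\ \theta,\ j/\varepsilon,\ A^*/\varepsilon$ and $I^*/\varepsilon$ do not depend on $b$. To leading order, $b$ therefore enters only through $\kappa_1$, and
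$$\sigma_c\sim(C_1+C_2b)\,\varepsilon^{5/4}$$
with $C_1,C_2>0$ independent of $b$.

**Example 2 (saturation removes chaos).** Take $\Lambda_0=\mu_0=\gamma_0=\alpha=\delta_I=\beta_A=\beta_I=1$ and $\delta_A=d=0$. As $\varepsilon\to0$,
$$R_0\to2,\quad \theta\to\tfrac12,\quad q\to\tfrac12,\quad T\to\tfrac32,\quad j\sim2\varepsilon,\quad A^*\sim I^*\sim\varepsilon,\quad \kappa\sim\frac{17+3b}9\,\varepsilon .$$
Hence
$$\sigma_c\sim\tfrac23(\sqrt3\,Q_c)^{1/2}(17+3b)\,\varepsilon^{5/4},\qquad 1.24<\tfrac23(\sqrt3\,Q_c)^{1/2}<5.2 .$$
Let all intensities equal $100\,\varepsilon^{5/4}$. For small $\varepsilon$, the model is chaotic when $b=0$ and synchronizes when $b=22$. The two models have the same $R_0$ and, to leading order, the same endemic equilibrium.

## 6 Conclusion

For slow turnover and noise in the range (H2), the endemic SAIRS model has a second threshold besides $R_0=1$. The position of $Q$ relative to $Q_c$ determines whether a common environment erases differences between initial states. On both sides of this threshold the model is ergodic and its stationary distribution concentrates near the endemic equilibrium, so these properties do not imply that trajectories can be forecast. Saturation adds damping and raises the noise level needed for chaos.

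The results are asymptotic, and the proof gives no numerical value of $\varepsilon_0$. The constant $Q_c$ is characterized exactly by $\Phi(Q_c)=1$, but we have located it only in $[2,35]$. The critical window around $Q_c$ and noise stronger than (H2) are not treated.
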